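# A SHORT PROOF OF UPPER LIPSCHITZ STABILITY AND THE ERROR BOUND AT NONCRITICAL MULTIPLIERS OF LIPSCHITZ-CONTINUOUS KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a finite-dimensional Karush–Kuhn–Tucker system whose base mapping and constraint derivatives are locally Lipschitz-continuous. Izmailov, Kurennoy and Solodov proved, with no constraint qualification, that noncriticality of a multiplier is equivalent to a local error bound, and implies local upper Lipschitz stability under perturbations that are Lipschitzian with respect to the base parameter value. We give a short self-contained proof of these results under the original assumptions. The dual variable is compared with the nearest of those multipliers that lie componentwise between it and the reference multiplier. One passage to the limit then gives the primal and dual estimates together. The proof does not use Hoffman's lemma, closedness of finitely generated cones, or a splitting of the weakly active constraints.

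## 1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^n$ be a base mapping, and let $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ be differentiable constraint mappings. We write $G=(h,g)$, $y=(\lambda,\mu)\in\mathbb R^l\times\mathbb R^m$, and

$$\Psi(x,y)=\Phi(x)+(G'(x))^{\mathrm T}y .$$

The subject of this note is the Karush–Kuhn–Tucker (KKT) system

$$\Psi(x,y)=0,\quad h(x)=0,\quad \mu\ge0,\quad g(x)\le0,\quad \langle\mu,g(x)\rangle=0. \tag{1.1}$$

For $\Phi=f'$, these are the first-order conditions for minimizing $f$ subject to $h(x)=0$, $g(x)\le0$. The solutions of (1.1) are exactly the zeros of the natural residual

$$R(x,y)=\big(\Psi(x,y),\ h(x),\ \min\{\mu,-g(x)\}\big).$$

Fix a solution $(\bar x,\bar y)$, $\bar y=(\bar\lambda,\bar\mu)$, and partition $\{1,\dots,m\}$ into

$$A_+=\{i\mid \bar\mu_i>0\},\quad A_0=\{i\mid \bar\mu_i=g_i(\bar x)=0\},\quad N=\{i\mid g_i(\bar x)<0\}.$$

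The multipliers associated with $\bar x$ form the set

$$\mathcal M=\{y\mid (G'(\bar x))^{\mathrm T}(y-\bar y)=0,\ \ \mu_{A_+\cup A_0}\ge0,\ \ \mu_N=0\}. \tag{1.2}$$

No constraint qualification is imposed, so $\mathcal M$ may be unbounded. We are interested in the following two properties.

**Property 1 (Upper Lipschitz stability under canonical perturbations).** There is $\ell>0$ such that, whenever $\sigma=(a,b,c)$ is sufficiently small and $(x,y)$ is a solution of

$$\Psi(x,y)=a,\quad h(x)=b,\quad \min\{\mu,\,c-g(x)\}=0 \tag{1.3}$$

sufficiently close to $(\bar x,\bar y)$, one has $\|x-\bar x\|+\operatorname{dist}(y,\mathcal M)\le\ell\|\sigma\|$.

**Property 2 (Error bound).** There is $\ell>0$ such that all $(x,y)$ sufficiently close to $(\bar x,\bar y)$ satisfy

$$\|x-\bar x\|+\operatorname{dist}(y,\mathcal M)\le\ell\|R(x,y)\|. \tag{1.4}$$

For differentiable $\Phi$ and twice differentiable constraints, these properties were obtained under second-order sufficiency by Hager and Gowda [5] and Fischer [4]. They were later characterized by noncriticality of $\bar y$ [7, 9]. Klatte [10] treated optimization problems with Lipschitzian derivatives under the Mangasarian–Fromovitz constraint qualification. Izmailov, Kurennoy and Solodov [8] assumed only that $\Phi$, $h'$ and $g'$ are locally Lipschitz-continuous. They proved a parametric stability theorem [8, Theorem 2.1] and the equivalence of both properties to noncriticality [8, Corollary 2.1].

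The difficulty is that the quotient $(y-\bar y)/\|x-\bar x\|$ need not stay bounded along perturbed solutions. The proof in [8] therefore has several stages. It splits $A_0$ according to which perturbed multipliers are positive, and obtains the primal estimate from the closedness of a polyhedral cone attached to this splitting. It then derives the dual estimate from Hoffman's lemma [6]. Finally, it invokes [4, Theorem 2] to reach the error bound.

Later work extends the characterization, for differentiable base mappings and twice differentiable inner mappings, to piecewise linear [11, Theorem 4.1] and piecewise linear-quadratic systems [2, Theorem 5.1], [13, Theorem 3.6]. The approach of [2, 13] uses the reduction lemma for polyhedral sets, and Hoffman's lemma appears again in [13].

Our aim is a simpler proof of the two results of [8]; the statements are theirs. We prove the error bound first, measuring $y$ against its projection onto the part of $\mathcal M$ that lies in the box with corners $\bar y$ and $y$. The box preserves complementarity in the limit, and minimality of the projection excludes a limit direction with zero primal part. Beyond the definitions, only compactness of closed bounded sets is needed. The parametric theorem then follows from one inequality.

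Two ingredients have known origins. Normalizing a sequence that violates an estimate is the usual way to prove graphical derivative criteria for isolated calmness; see [3, Section 4E]. Moving along a kernel vector whose signs agree with a given displacement is the idea behind conformal decompositions [12] and proximity theorems in linear and integer programming [1]. The contribution here is to combine the two through the box projection. No result from these works is used.

As for notation, vector norms are Euclidean, matrix norms are the induced ones, and the minimum of vectors is componentwise. We denote by $\operatorname{Box}(u,w)$ the set of vectors $z$ such that each $z_j$ lies in the closed interval with endpoints $u_j$ and $w_j$. For a mapping $F$ that is Lipschitz-continuous near $u$, the contingent derivative $CF(u)(\xi)$ is the set of all limits of

$$(F(u+t_k\xi)-F(u))/t_k$$

along sequences $t_k\to0+$. In particular, $CF(u)(0)=\{0\}$. We write $C_x\Psi(\bar x,\bar y)$ for the contingent derivative of $\Psi(\cdot,\bar y)$ at $\bar x$.

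## 2 Lipschitz-continuous KKT systems

The smoothness assumption is the following.

**(L)** The mappings $h$ and $g$ are differentiable near $\bar x$, and $\Phi$, $h'$ and $g'$ are Lipschitz-continuous near $\bar x$.

The next definition is [8, Definition 2.1], with complementarity written as a minimum.

**Definition 2.1** The multiplier $\bar y$ is *noncritical* if $\xi=0$ whenever $\xi\in\mathbb R^n$, $v=(\eta,\zeta)\in\mathbb R^l\times\mathbb R^m$ and $d\in C_x\Psi(\bar x,\bar y)(\xi)$ satisfy

$$d+(G'(\bar x))^{\mathrm T}v=0,\quad h'(\bar x)\xi=0, \tag{2.1}$$

$$g'_{A_+}(\bar x)\xi=0,\quad \zeta_N=0,\quad \min\{\zeta_{A_0},\,-g'_{A_0}(\bar x)\xi\}=0. \tag{2.2}$$

**Proposition 2.1** *Let $(\bar x,\bar y)$ solve (1.1), and let (L) hold. If $\bar y$ is noncritical, then Property 2 holds.*

**Proof.** Otherwise there are points $(x^k,y^k)\to(\bar x,\bar y)$ with

$$\|x^k-\bar x\|+\operatorname{dist}(y^k,\mathcal M)>k\|R(x^k,y^k)\|.$$

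Let $\hat y^k=(\hat\lambda^k,\hat\mu^k)$ be a point nearest to $y^k$ in the compact set $\mathcal M\cap\operatorname{Box}(\bar y,y^k)$, which contains $\bar y$. Put

$$t_k=\|x^k-\bar x\|+\|y^k-\hat y^k\|.$$

Then $\hat y^k\to\bar y$, $t_k\to0+$, and $R(x^k,y^k)=o(t_k)$. Since $\Psi(\cdot,\bar y)$ is Lipschitz-continuous near $\bar x$ and vanishes at $\bar x$, we may pass to a subsequence along which

$$\frac{x^k-\bar x}{t_k}\to\xi,\qquad \frac{y^k-\hat y^k}{t_k}\to v=(\eta,\zeta),\qquad \frac{\Psi(x^k,\bar y)}{t_k}\to d .$$

Here $\|\xi\|+\|v\|=1$. Also $d\in C_x\Psi(\bar x,\bar y)(\xi)$, because replacing $x^k$ by $\bar x+t_k\xi$ changes $\Psi(x^k,\bar y)$ by $o(t_k)$.

*The limit satisfies (2.1)–(2.2).* As $\hat y^k\in\mathcal M$, (1.2) gives

$$\Psi(x^k,y^k)=\Psi(x^k,\bar y)+(G'(\bar x))^{\mathrm T}(y^k-\hat y^k)+(G'(x^k)-G'(\bar x))^{\mathrm T}(y^k-\bar y).$$

The left-hand side is $o(t_k)$, and so is the last term, by (L). Together with $h(x^k)=o(t_k)$, this yields (2.1).

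Next, let $r^k=\min\{\mu^k,-g(x^k)\}$, so that $r^k=o(t_k)$. For large $k$,

$$\begin{aligned}
-g_i(x^k)&=r_i^k, && i\in A_+,\\
\mu_i^k-\hat\mu_i^k&=r_i^k, && i\in N,\\
\min\{r_i^k,0\}\le\min\{\mu_i^k-\hat\mu_i^k,\,-g_i(x^k)\}&\le r_i^k, && i\in A_0 .
\end{aligned} \tag{2.3}$$

The first two lines hold by continuity and because $\hat\mu^k_N=0$. For the third, membership in $\mathcal M$ and in the box gives $0\le\hat\mu_i^k\le\max\{\mu_i^k,0\}$. Thus $\min\{\mu_i^k,0\}\le\mu_i^k-\hat\mu_i^k\le\mu_i^k$, and we take the minimum of each term with $-g_i(x^k)$. Dividing (2.3) by $t_k$ and letting $k\to\infty$ gives (2.2).

*The limit contradicts the choice of $\hat y^k$.* Noncriticality forces $\xi=0$. Hence $d=0$, and

$$v\ne0,\quad (G'(\bar x))^{\mathrm T}v=0,\quad \zeta_{A_0}\ge0,\quad \zeta_N=0. \tag{2.4}$$

Fix $k$ so large that $\hat\mu^k_{A_+}>0$ and every nonzero $v_j$ has the same sign as $y_j^k-\hat y_j^k$. For small $\varepsilon>0$, the point $\hat y^k+\varepsilon v$ belongs to $\mathcal M$, by (1.2) and (2.4). By the agreement of signs, it lies in $\operatorname{Box}(\hat y^k,y^k)\subset\operatorname{Box}(\bar y,y^k)$ and is strictly closer to $y^k$ than $\hat y^k$ is. This is a contradiction. ∎

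We turn to general perturbations. Let the data $\Phi(\sigma,x)$, $h(\sigma,x)$ and $g(\sigma,x)$ depend on a parameter $\sigma\in\mathbb R^s$, and consider the system

$$\begin{gathered}
\Phi(\sigma,x)+\Big(\frac{\partial h}{\partial x}(\sigma,x)\Big)^{\mathrm T}\lambda+\Big(\frac{\partial g}{\partial x}(\sigma,x)\Big)^{\mathrm T}\mu=0,\\
h(\sigma,x)=0,\quad \mu\ge0,\quad g(\sigma,x)\le0,\quad\langle\mu,g(\sigma,x)\rangle=0 .
\end{gathered} \tag{2.5}$$

The following is [8, Theorem 2.1].

**Theorem 2.1** *Let $(\bar x,\bar y)$ solve (2.5) for $\sigma=\bar\sigma$, and let $h$ and $g$ be differentiable in $x$ near $(\bar\sigma,\bar x)$. Assume that:*

*(a) $\Phi(\bar\sigma,\cdot)$, $\frac{\partial h}{\partial x}(\bar\sigma,\cdot)$ and $\frac{\partial g}{\partial x}(\bar\sigma,\cdot)$ are Lipschitz-continuous near $\bar x$;*

*(b) for some $L>0$, each $F\in\{\Phi,h,g,\frac{\partial h}{\partial x},\frac{\partial g}{\partial x}\}$ satisfies*

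$$\|F(\sigma,x)-F(\bar\sigma,x)\|\le L\|\sigma-\bar\sigma\|$$

*for all $(\sigma,x)$ near $(\bar\sigma,\bar x)$.*

*If $\bar y$ is noncritical for (2.5) with $\sigma=\bar\sigma$, then for $\sigma$ near $\bar\sigma$, all solutions $(x,y)$ of (2.5) near $(\bar x,\bar y)$ satisfy*

$$\|x-\bar x\|+\operatorname{dist}(y,\mathcal M(\bar\sigma,\bar x))=O(\|\sigma-\bar\sigma\|),$$

*where $\mathcal M(\bar\sigma,\bar x)$ is the set of multipliers associated with $\bar x$ for $\sigma=\bar\sigma$.*

**Proof.** Let $R_\sigma$ be the natural residual of (2.5). A solution $(x,y)$ has $R_\sigma(x,y)=0$. Since $\min\{\mu,\cdot\}$ is nonexpansive, (b) gives

$$\|R_{\bar\sigma}(x,y)\|=\|R_{\bar\sigma}(x,y)-R_\sigma(x,y)\|\le L(3+\|\lambda\|+\|\mu\|)\,\|\sigma-\bar\sigma\|.$$

By (a), Proposition 2.1 applies to the system with $\sigma=\bar\sigma$. As $y$ stays bounded, (1.4) yields the assertion. ∎

**Remark 2.1** Because the error bound is proved first, the implication from Property 1 to Property 2, for which [8] relies on [4, Theorem 2], is not needed as a separate step. The equivalence [8, Corollary 2.1] follows from one cycle of implications. Its last link is the construction indicated in [8, Remark 2.2], which we write out in full.

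**Corollary 2.1** *Let $(\bar x,\bar y)$ solve (1.1), and let (L) hold. Then Property 1, Property 2 and noncriticality of $\bar y$ are equivalent.*

**Proof.** Noncriticality implies Property 2 by Proposition 2.1. Property 2 implies Property 1, since every solution of (1.3) satisfies $\|R(x,y)\|\le\|\sigma\|$.

Assume Property 1. Let $\xi$, $v=(\eta,\zeta)$ and $d\in C_x\Psi(\bar x,\bar y)(\xi)$ satisfy (2.1)–(2.2), and choose $t_k\to0+$ with $\Psi(\bar x+t_k\xi,\bar y)/t_k\to d$. Set $x^k=\bar x+t_k\xi$, $y^k=\bar y+t_kv$, and

$$a^k=\Psi(x^k,y^k),\quad b^k=h(x^k),\quad c^k=g(x^k)-g(\bar x)-t_kg'(\bar x)\xi .$$

Since $a^k=\Psi(x^k,\bar y)+t_k(G'(x^k))^{\mathrm T}v$, it follows from (2.1) and (L) that $(a^k,b^k,c^k)=o(t_k)$. By (2.2), for large $k$,

$$\min\{\mu^k,\,c^k-g(x^k)\}=\min\{\bar\mu+t_k\zeta,\,-g(\bar x)-t_kg'(\bar x)\xi\}=0 .$$

Thus $(x^k,y^k)$ solves (1.3) with $\sigma=(a^k,b^k,c^k)$. Property 1 gives $t_k\|\xi\|=o(t_k)$, so $\xi=0$. ∎

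The closing example shows why the proof of Proposition 2.1 uses the box rather than either of the two obvious choices of $\hat y^k$.

**Example 2.1** Let $n=m=2$, $l=0$, $\Phi(x)=(-|x_2|,0)$ and $g(x)=(x_1,-x_1)$, with $\bar x=0$ and $\bar\mu=0$. Then $A_0=\{1,2\}$ and $\mathcal M=\{(\tau,\tau)\mid\tau\ge0\}$. The points

$$x^k=(0,\,k^{-2}),\qquad \mu^k=(k^{-1}+k^{-2},\,k^{-1})$$

have zero residual, so Property 2 fails. The limit $(\xi,\zeta)$ should therefore show that $\bar\mu$ is critical.

The choice $\hat\mu^k=\bar\mu$ leads to $\xi=0$, which gives no information. If $\hat\mu^k$ is the projection of $\mu^k$ onto all of $\mathcal M$, then $\mu^k-\hat\mu^k=k^{-2}(1/2,-1/2)$. In the limit $\zeta_2<0$, so (2.2) fails.

The projection onto $\mathcal M\cap\operatorname{Box}(0,\mu^k)$ is $\hat\mu^k=(k^{-1},k^{-1})$. It gives $\xi=(0,1/2)$, $\zeta=(1/2,0)$ and $d=(-1/2,0)$, a solution of (2.1)–(2.2) with $\xi\neq0$.
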